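# Verification of Two-State Components with Recursive Architectures: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric systems whose architectures are given by inductive definitions, in the format of Bozga, Iosif and Sifakis, and whose components all run the same two-state machine, with one transition per port. For every finite set of interaction types, of any arities, we determine whether safety against WSκS-definable sets of error configurations is decidable. Up to symmetry, there are two possibilities. Either the interaction types fall into one of four classes, and a single monadic second-order formula defines reachability in all architectures, or they contain one of seven obstructions, and safety is undecidable. Thus WSκS-definable inductive invariants are a complete proof method exactly when any algorithm exists. For machines without self-loops we also classify the deadlock problem. It is undecidable already for the usual token-ring station, with token transfer as the only interaction type.

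*Keywords:* Parameterized Verification, Component-based Systems, Monadic Second-Order Logic

## 1. Introduction

A parametric system is described in two layers. The *behavior* says what one component can do, and the *architecture* says which components synchronize. Bozga, Iosif and Sifakis [1] specify infinite families of architectures by inductive definitions in a resource logic. They show that deadlock and reachability are undecidable. They also give a sound method that expresses trap and mutex invariants in WSκS, the decidable weak monadic second-order logic of κ-ary trees [2].

Their undecidability proof stores the program of a Turing machine in the behavior and uses only chains as architectures. It does not cover a small, fixed behavior, such as that of their running example. Here we fix a behavior with two states and let the inductive definitions vary. For which interaction types can the invariant method be made complete, and for which does the architecture alone make verification undecidable?

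### 1.1. Running Example

The *station* of [1] either holds a token (state 1) or is empty (state 0). Its only interaction moves a token from one station to an empty one.

Take a directed ring with $2m$ tokens and two empty stations. Give one station of the ring $2n$ *exits*, that is, empty stations to which it can send a token and which have no other link. No token ever enters the ring, so some transfer remains possible as long as the ring holds a token. The system can therefore reach a deadlock exactly when $m\le n$.

A deadlock thus certifies an inequality between two unbounded numbers. Inductive definitions can grow several such rings side by side, and we shall use them to check the counters of a Minsky machine.

### 1.2. Contributions of this Work

All results concern one component type with two states, in which each port labels one transition, and inductive definitions in the format of §2.2.

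1. We classify the finite sets of interaction types for which safety against WSκS-definable errors is decidable (Theorem 1). The criterion is syntactic, and arities are unrestricted. In the undecidable cases, one error configuration per instance suffices.
2. In every decidable case, we define the exact reachability relation in monadic second-order logic (MSO). Substituting this formula for the trap and mutex invariants makes the method of [1] complete.
3. For interaction types that use no self-loops, we classify the deadlock problem (Theorem 2). This covers all interaction types over the two ports of the station.

Section 2 gives the model and Section 3 states the theorems. Section 4 proves the undecidability results and Section 5 the definability results. Section 6 discusses earlier work, and Section 7 lists what remains open.

## 2. Two-State Systems

### 2.1. Definitions

The component type $\mathsf S$ has states 0 and 1. Each port labels one of four transitions: the *raise* ↑ from 0 to 1, the *lowering* ↓ from 1 to 0, or one of the two self-loops. The self-loops are written 0 and 1 and are called *tests*.

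An interaction type is a nonempty tuple of ports. Its *shape* is the multiset of their transitions, written as a word. Types of the same shape behave alike, so we identify a *signature* with a nonempty finite set Γ of shapes.

A *network* over Γ has finitely many components and interactions. An interaction applies a type to a tuple of distinct components. (In [1], tuples with repetitions are allowed but never fire, and we ignore them.) For instance, $[u↑,\ v{=}1,\ w{=}0]$ denotes an interaction of shape ↑10.

We write $U(e)$, $D(e)$, $Z(e)$ and $O(e)$ for the sets of components that $e$ raises, lowers, tests for zero and tests for one. These four sets are pairwise disjoint. The notation extends to sets of interactions by union.

A *marking* $X$ is the set of components in state 1, and $X(v)\in\{0,1\}$ is the state of $v$. The interaction $e$ is *enabled* if $O(e)\cup D(e)\subseteq X$ and $(Z(e)\cup U(e))\cap X=\emptyset$. Firing it gives the step
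$$X\to (X\setminus D(e))\cup U(e).$$
A *deadlock* is a marking that enables no interaction. This is the semantics of [1], restricted to two states.

Exchanging ↑ and ↓ in all interactions reverses every step. Exchanging both the arrows and the tests amounts to complementing all markings. Doing one after the other exchanges only the tests. These three operations and the identity are the *symmetries*.

### 2.2. Recursive Specifications

A *specification* is a finite set of rules $A(\bar x)\leftarrow\exists\bar y\,.\,\psi$ with a distinguished nullary root predicate. The body $\psi$ is a separating conjunction of component atoms $\mathsf S^i(x)$, where $i$ is the initial state, interaction atoms and predicate atoms. We use the format of [1, Assumption 2]. A rule has at most one component atom, and each of its variables occurs exactly once as an argument of a component or predicate atom.

A *rewriting tree* records a complete unfolding of the root predicate. It defines a network with an initial marking, whose components are the tree nodes that carry a component atom. We call it an *instance*. A tree that produces the same interaction twice has no model and is discarded. Up to renaming, the instances are exactly the models of the specification [1, §5].

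MSO formulas about networks quantify over components, interactions and sets of these. They can refer to the type of an interaction and to its $i$-th participant. Since Γ bounds the arities, they can also quantify over sets of pairs $(e,v)$ with $v$ a participant of $e$, by using one set of interactions per position.

**Fact 1.** *Given a specification, one can compute WSκS formulas that define the rewriting trees of its instances and their initial markings. One can also translate every MSO formula about a network and its markings into an equivalent WSκS formula about the rewriting tree.*

Indeed, an interaction is a tree node together with an atom of its rule. The path formulas of [1, §6.3] define its participants, and so also detect repeated interactions. The translation is then the usual one along an MSO transduction [3].

## 3. Decision Problems

For a fixed signature Γ we consider two problems.

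- *Safety*(Γ): given a specification and a WSκS *error formula*, describing a set of markings for each rewriting tree, is it true that no instance can reach an error marking?
- *Deadlock*(Γ): given a specification, can some instance reach a deadlock?

By Fact 1, the second reduces to the complement of the first. A *WSκS safety proof* is a WSκS formula that, in every instance, holds at the initial marking, is preserved by steps and excludes the error markings. By Fact 1 and [2], it is decidable whether a given formula is such a proof.

**Definition 1.** Γ is *tame* if, after a symmetry, all its shapes that have an arrow lie in one and the same row below. Here $b\ge1$ and $a,d\ge0$ are arbitrary.

| Class | Shapes |
|---|---|
| T1 | $↑^b\,0^a\,1^d$ |
| T2 | $↑^b\,1^d$ and $↓1^d$ |
| T3 | $↓$, $↑^b$, $↑^b\,0$ and $↑^b\,1$ |
| T4 | $↓$, $↑^b\,0^a$ and $↑1$ |

**Definition 2.** Γ *contains* a word if that word is a sub-multiset of some shape of Γ. It *contains an obstruction* if, after a symmetry, it contains every word of one row below.

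| Obstruction | Words |
|---|---|
| W1 | ↑↓ |
| W2 | ↑↑, ↓↓ |
| W3 | ↑1, ↓0 |
| W4 | ↑↑, ↓0, ↓1 |
| W5 | ↓, ↑01 |
| W6 | ↓, ↑00, ↑11 |
| W7 | ↓, ↑↑0, ↑11 |

**Theorem 1.** *For every signature Γ, in the sense of §2.1, the following are equivalent:*

1. *Safety(Γ) is decidable.*
2. *Γ contains no obstruction.*
3. *Γ is tame.*
4. *One MSO formula defines the relation $X\to^*Y$ in all networks over Γ.*
5. *Every positive input of Safety(Γ) has a WSκS safety proof.*

The *gain* of a shape is its number of ↑ minus its number of ↓.

**Theorem 2.** *Let Γ be a signature without tests. Then Deadlock(Γ) is undecidable if and only if Γ contains W1 or W2 and the gains of its shapes are neither all positive nor all negative.*

**Example 1** (contd. from §1.1). The token-ring signature is {↓↑}, so both problems are undecidable for it. For {↓↑↑}, safety is undecidable and deadlock is decidable. The signatures {↓, ↑0, ↑11} and {↓, ↑↑0, ↑↑1} are tame, whereas {↓, ↑↑0, ↑11} is not. ■

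We complete both proofs in §5.5. Their combinatorial part is the following lemma.

**Lemma 1.** *If Γ contains no obstruction, then Γ is tame.*

*Proof:* Discard the shapes without arrows. If one of the arrows does not occur, we are in T1 up to symmetry, so assume that both occur. Since W1 is excluded, each shape is a *raiser* (it has no ↓) or a *lowerer* (it has no ↑). Since W2 is excluded, we may assume that every lowerer has exactly one arrow. If one of the two tests does not occur, we are in T2 up to symmetry, so assume that both occur.

If some raiser and some lowerer both had tests, we could choose a raiser and a lowerer with different tests, which gives W3. So tests occur only in raisers or only in lowerers. In the first case, the only lowerer is ↓. In the second, the exclusion of W4 leaves ↑ as the only raiser, and exchanging the arrows leads to the first case.

Since W5 is excluded, no raiser has tests of both kinds. If no raiser has two tests, we are in T3. Otherwise, after exchanging the tests if necessary, Γ contains ↑00. It contains neither ↑11, by W6, nor ↑↑1, by the image of W7 under the exchange of tests. Hence we are in T4. □

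## 4. Undecidability Results

### 4.1. Simulation of Counter Machines by Comparators

In this section, networks come with an initial marking and a *goal* marking. We write $v:i/j$ if $v$ has initial state $i$ and goal state $j$.

A *scheme* consists of four finite pieces: a *head*, a *supply cell*, a *demand cell* and a *cap*. Each piece creates fresh components and interactions. The head designates a tuple of distinct components, the *interface*. The interactions of the other pieces use only their fresh components and the current interface. Among these components, each cell designates a new interface of the same length.

The scheme generates networks by taking the head, then $n$ supply cells and $m$ demand cells in any order, and finally the cap. No interaction may be created twice.

**Definition 3.** A scheme is a *comparator* if the generated network succeeds whenever $m=n$, and succeeds only if $m\le n$. For a *goal comparator*, to succeed is to be able to reach the goal marking. For a *deadlock comparator*, it is to be able to reach a deadlock.

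**Lemma 2.** *If Γ has a goal comparator, then Safety(Γ) is undecidable. If it has a deadlock comparator, then Deadlock(Γ) is undecidable.*

*Proof:* Consider finite automata with three counters over ℤ, whose transitions increment one counter, decrement it, or test it for zero. It is undecidable whether such an automaton has a run from its initial to its final state with all counters zero at both ends. Indeed, it can simulate a Minsky machine with two counters [4] and empty them upon halting. After decrementing a counter $c$, it checks $c\ge0$ using the third counter $c'$. It repeats "decrement $c$, increment $c'$", tests $c$, repeats "increment $c$, decrement $c'$", and tests $c'$.

Take a path from the initial to the final state. For each counter, cut the path into *segments* at the zero tests of that counter. The path is a run of the required kind exactly when every segment has as many increments as decrements of its counter.

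We write a specification whose unfoldings follow these paths, keeping two unfinished comparators per counter. Each control state has a predicate whose parameters are the six interfaces.

- The root rule creates six heads and calls the predicate of the initial state.
- The rule for an increment adds a supply cell to the first comparator of the counter and a demand cell to the second. The rule for a decrement does the opposite. The rule for a zero test caps both and creates two new heads. Each of these rules then calls the predicate of the target state.
- One more rule, for the final state, caps all six comparators.

A variable $x:i/j$ that is not passed to the next state predicate is passed to an atom $N_{ij}(x)$, defined by $N_{ij}(x)\leftarrow\mathsf S^i(x)$. The pairs $i/j$ of the interface components are stored in the predicate names, which requires finitely many copies of each predicate. The rules have the format of §2.2. The goal marking consists of the nodes labelled by the rules for $N_{01}$ and $N_{11}$, and we take it as the only error marking.

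An instance is a disjoint union. For each segment with $a$ increments and $b$ decrements, it has one comparator with $(n,m)=(a,b)$ and one with $(n,m)=(b,a)$. It succeeds exactly when all its parts do, that is, when $a=b$ in every segment. □

### 4.2. Comparators for the Obstructions

A *reset* is an interaction $[v↓]$. A *flag* is a component $0/1$ that no interaction lowers. In a run to the goal, each flag is raised exactly once.

**Lemma 3.** *If Γ contains an obstruction, then it has a goal comparator.*

*Proof:* Symmetries preserve goal comparators, provided that we swap or complement the two markings accordingly. It therefore suffices to treat the seven rows as listed. All caps are empty. The interface consists of the finitely many components to which later cells refer.

**W1 and W2.** The head is a single component $h:0/0$. Some shape has ↑ and another arrow. A demand cell is one interaction of that shape, which raises $h$ and whose other participants are fresh. Their initial and goal states are their states before and after firing. The second arrow ensures that the interaction fires at most once, and exactly once in a run to the goal. A supply cell is built in the same way and lowers $h$. The goal is reachable exactly when $m=n$. We call this the *hub scheme*.

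From now on, assume that Γ contains neither W1 nor W2. We may then use as a shape any word $w$ that has an arrow and is contained in Γ. To see this, extend an interaction of shape $w$ to a shape of Γ by giving each surplus letter a fresh component:

- A surplus test $i$ gets a component $i/i$ that nothing changes.
- A surplus arrow, say ↑, implies that Γ contains ↑↑. Every obstruction involves both arrows, so some shape consists of one ↓ and possibly tests. By the previous point, resets are available. The surplus arrow gets a component $0/0$ with a reset. A surplus ↓ is treated dually.

Runs of the extended network project to runs of the original one. Conversely, the surplus components can be restored after each firing.

**W3.** The components form a path. For each component $v$ with left neighbor $u$, we add $[v↑,\ u{=}1]$ and $[v↓,\ u{=}0]$. The head has two components, a supply cell prepends two, and a demand cell appends two. Read from left to right, the initial and goal markings are
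$$(01)^n\,0^{2m+2}\qquad\text{and}\qquad 0^{2n+2}\,(10)^m .$$
A step makes a component equal to its left neighbor, so the number of unequal adjacent pairs never increases. This number is $2n$ initially and $2m$ at the goal, whence $m\le n$. Updating all components from right to left shifts the word by one position. If $m=n$, then $2n+1$ shifts reach the goal.

**W4.** The head has $h:0/0$ and $z_0:1/0$, both with resets. A supply cell has a flag $g$ and the interaction $[h↑,\ g↑]$. A demand cell adds two consecutive indices $i$. Each has components $z_i:1/0$, $p_i:1/1$, $q_i:0/0$ and $r_i:1/0$, and interactions
$$[p_i↓,\ z_{i-1}{=}0],\quad [r_i↓,\ p_i{=}0],\quad [p_i↑,\ q_i↑],\quad [q_i↓,\ z_i{=}1],\quad [z_i↓,\ h{=}i\bmod 2].$$
In a run to the goal, $r_i$ is lowered, so $p_i$ is lowered at a time when $z_{i-1}=0$. Later $p_i$ is raised together with $q_i$. Later still $q_i$ is lowered, at a time when $z_i=1$. No $z_i$ is ever raised, so $z_0,\dots,z_{2m}$ are lowered in this order. Hence $h$ takes the values $1,0,\dots,1,0$ and is raised at least $m$ times, which gives $m\le n$.

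If $m=n$, reset $z_0$. Then, for $i=1,\dots,2m$, set $h$ to $i\bmod2$ and fire the five interactions in the order shown.

**W5.** To *order* a flag $p$ before a flag $q$, add a fresh flag $o$ and the interaction $[o↑,\ p{=}1,\ q{=}0]$. It can fire exactly between the raises of $p$ and $q$.

The head has $x:0/0$ and $y:0/0$ with resets, and flags $c_0,d_0$ with $[c_0↑]$ and $[d_0↑]$. The $j$-th supply cell adds flags $c_{2j-1},c_{2j}$ and the interactions
$$[c_{2j-1}↑],\quad [c_{2j}↑],\quad [x↑,\ c_{2j-2}{=}1,\ c_{2j-1}{=}0],\quad [y↑,\ c_{2j-1}{=}1,\ c_{2j}{=}0].$$
A demand cell adds the next four flags $d_i$. They are raised by interactions whose only tests are $x{=}0$, $x{=}1$, $y{=}0$ and $y{=}1$, respectively. We order each $c_{i-1}$ before $c_i$, and each $d_{i-1}$ before $d_i$.

In a run to the goal, the flags $d_i$ force $2m$ successive raises of $x,y,\dots,x,y$. Let $\nu$ be the number of flags $c_i$ raised so far. It never decreases. It is odd at a raise of $x$, even at a raise of $y$, and between 1 and $2n$ at both. Hence $m\le n$.

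If $m=n$, first raise $d_0$. While $\nu=2j-1$, test $x{=}0$, raise $x$, test $x{=}1$ and reset $x$. Do the same with $y$ while $\nu=2j$. Fire each ordering interaction as soon as it is enabled.

**W6.** We modify the scheme for W5. Let $q$ be a flag tested for zero by an interaction of shape ↑01. Add a component $\bar q:1/0$ with a reset, a flag $o_q$, and the interaction $[o_q↑,\ \bar q{=}0,\ q{=}0]$. In the interactions of shape ↑01, replace $q{=}0$ by $\bar q{=}1$. Every resulting shape is contained in Γ.

In a run to the goal, $\bar q$ is reset before $q$ is raised. So $\bar q=1$ implies $q=0$, and the run projects to a run of the scheme for W5. Conversely, in a run of that scheme we can reset $\bar q$ and raise $o_q$ just before raising $q$.

**W7.** The head has $x:0/0$ and $y:0/0$ with resets, the interaction $[y↑,\ x{=}0]$, and a component $d_0:1/1$. A supply cell has a flag $g$ and the interaction $[x↑,\ g↑,\ y{=}0]$. The $j$-th demand cell has flags $d_{2j-1},d_{2j}$ and the interactions
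$$[d_{2j-1}↑,\ d_{2j-2}{=}1,\ x{=}1],\qquad [d_{2j}↑,\ d_{2j-1}{=}1,\ y{=}1].$$
The components $x$ and $y$ are never both 1, and the demand cells require them to be 1 in turn. So $x$ is raised at least $m$ times, and $m\le n$. If $m=n$, repeat the following $m$ times: raise $x$, raise the next $d_i$, reset $x$, raise $y$, raise the next $d_i$, reset $y$. □

### 4.3. Comparators for Deadlocks

**Lemma 4.** *Suppose that Γ has no tests, contains W1 or W2, and has gains that are neither all positive nor all negative. Then Γ has a deadlock comparator.*

*Proof:* We first turn §1.1 into a scheme over {↓↑}. The head has two empty stations $h,h'$ and a transfer from $h$ to $h'$. A demand cell extends this path by two stations with tokens. A supply cell gives $h$ two exits. The cap closes the ring by a transfer into $h$.

The ring always has an empty station, so at a deadlock it has no token, and $m\le n$. If $m=n$, move the tokens to the exits one at a time, starting with the next one to arrive at $h$. This reaches a deadlock.

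*Case 1: some shape $↑^b↓^b$ has gain zero.* Replace each station by $b$ components that always move together.

*Case 2: no gain is zero, and all shapes have length at most two.* Then ↑↑ and ↓↓ belong to Γ. The ring has even length, so the ring with its exits is bipartite. Complementing the states on one side turns every transfer into ↑↑ or ↓↓.

*Case 3: no gain is zero, and some shape $s$ has length at least three.* Complementing all states preserves deadlocks and the hypotheses, so we may assume that $s$ has a ↓. We build a fixed network $H$ that is initially frozen, but runs forever once a certain component is flipped.

View interactions as vertices, and match their letters ↑ with their letters ↓. Each matched pair is a component, which we view as an edge. By W1 or W2, two suitable interactions can be joined by two parallel edges.

Gains of both signs occur in Γ. We can therefore take a positive number of such pairs and add further interactions so that the total gain is zero. Match the remaining letters arbitrarily. To remove loops, take two copies of the result and, for each loop, match its ↑ in either copy with its ↓ in the other. Let $H$ be a connected part that includes two vertices $u_1,u_2$ joined by parallel edges $t,t'$.

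Say that an edge *points to* the end that can move it: its raiser when it is in state 0, and its lowerer otherwise. A vertex is enabled exactly when all its edges point to it, and firing it reverses them all. Call a marking *sorted* if, for some linear order of the vertices, every edge points to its earlier end. A sorted marking enables the first vertex. It remains sorted after any firing, because the fired vertex can be moved to the end of the order. So no deadlock is reachable from it.

Enumerate the vertices as $u_1,u_2,u_3,\dots$, each vertex after the first having an earlier neighbor. Initially, let every edge point to its earlier end, except that $t$ points to $u_2$. Then $t$ disables $u_1$, the edge $t'$ disables $u_2$, and every later vertex is disabled too. Flipping $t$ makes the marking sorted.

Add $H$ to the head of the hub scheme, together with a *detector* of shape $s$. The detector lowers $h$, and a second of its letters flips $t$. We choose which end of $t$ is called $u_2$ so that this letter has the right direction. The remaining letters act on fresh components that initially allow the firing. Thus the detector fires at most once.

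After the detector fires, no deadlock is reachable. Until then, $H$ is frozen and the detector is enabled exactly when $h=1$. At a reachable deadlock, therefore, the detector has not fired and $h=0$. All $m$ demand interactions have then fired, and so have $m$ supply interactions, whence $m\le n$. If $m=n$, firing demand and supply interactions alternately reaches a deadlock. □

## 5. Defining Reachability in MSO

We now define $X\to^*Y$ for each tame class. Interactions without arrows do not affect this relation and are ignored. Note that a component may have to change state arbitrarily often. Over {↑↑, ↓}, for example, one resettable component can be the only partner of arbitrarily many flags.

**Lemma 5.** *Let $J(e,P)$ be an MSO condition that is monotone in the set $P$. Then MSO can express that a finite set $F$ has an enumeration $e_1,\dots,e_k$ with $J(e_i,\{e_1,\dots,e_{i-1}\})$ for all $i$.*

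*Proof:* An equivalent condition is that every $P\subsetneq F$ admits some $e\in F\setminus P$ with $J(e,P)$. Given an enumeration, take its first element outside $P$. Given the condition, build an enumeration greedily. □

In this situation we say that $F$ is *schedulable* for $J$.

### 5.1. The Classes T1 and T2

**Lemma 6.** *Reachability is MSO-definable for every signature in T1.*

*Proof:* We have $X\to^*Y$ exactly when $X\subseteq Y$ and there is a set $F$ of interactions such that the sets $U(e)$, for $e\in F$, partition $Y\setminus X$, and $F$ is schedulable for the conjunction of the following conditions:

- $O(e)\subseteq X\cup U(P)$ and $Z(e)\cap X=\emptyset$;
- every $f\in F$ with $Z(f)\cap U(e)\ne\emptyset$ belongs to $P$.

Indeed, nothing is ever lowered, and the conditions say that each component is tested for one only after it has become 1, and for zero only before. □

**Lemma 7.** *Reachability is MSO-definable for every signature in T2.*

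*Proof:* Call $A$ *erasable in* $W$ if $A\subseteq W$ and lowerers alone lead from $W$ to $W\setminus A$. This is monotone in $W$, because there are no tests for zero. It is also definable. Reading the run backwards, it says that $A\subseteq W$ and that $A$ is schedulable for the condition "$v$ has a lowerer $\ell$ with $O(\ell)\subseteq(W\setminus A)\cup P$".

We claim that $X\to^*Y$ exactly when there are a set $F$ of raisers and pairwise disjoint sets $N(e)\subseteq U(e)\setminus X$, for $e\in F$, with the two properties below. Here $W(P)=X\cup\bigcup_{e\in P}N(e)$.

1. $F$ is schedulable for the condition "$O(e)\subseteq W(P)$, and $U(e)\setminus N(e)$ is erasable in $W(P)$".
2. $Y\subseteq W(F)$, and $W(F)\setminus Y$ is erasable in $W(F)$.

"⇐" Follow the enumeration of $F$. From the marking $W(P)$, erase $U(e)\setminus N(e)$. This enables $e$, because $N(e)$ is disjoint from $W(P)$ and $O(e)$ is disjoint from $U(e)$. Firing $e$ gives $W(P\cup\{e\})$. At the end, erase $W(F)\setminus Y$.

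"⇒" Let $X_0,\dots,X_k$ be the markings of a run, and put $W_i=X_0\cup\dots\cup X_i$. Every $A\subseteq W_i\setminus X_i$ is erasable in $W_i$. To see this, replay the last lowerings of the members of $A$ up to time $i$, in their original order. A component tested by such a lowering either belongs to $X_i$ or has its own last lowering later, so it is still 1 when needed.

For each step $i$ with $W_i\ne W_{i-1}$, put its interaction $e$ into $F$ and set $N(e)=W_i\setminus W_{i-1}$. This happens only at the first firing of $e$. We have $O(e)\subseteq W_{i-1}$ and $U(e)\setminus N(e)\subseteq W_{i-1}\setminus X_{i-1}$. Both properties follow. □

### 5.2. Plans

In T3 and T4 the only lowerers are resets. Call a component *volatile* if it has a reset, and *stable* otherwise. A set or sequence of raisers is *balanced* for $(X,Y)$ if each stable $v$ is raised by exactly $Y(v)-X(v)$ of its terms. In particular, this number must be nonnegative.

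**Definition 4.** For a sequence $e_1,\dots,e_k$ of raisers, put $M_0=X$ and $M_i=(M_{i-1}\setminus Z(e_i))\cup U(e_i)$. The sequence is a *plan* for $(X,Y)$ if it is balanced, $O(e_i)\subseteq M_{i-1}$ for all $i$, and $Y\subseteq M_k$.

**Lemma 8.** *In T3 and T4, we have $X\to^*Y$ if and only if there is a plan for $(X,Y)$.*

*Proof:* "⇒" Take the raisers of a run. They are balanced, and by induction each marking of the run is included in the current $M_i$.

"⇐" Let $v\in M_{i-1}$ be stable. It belongs to $X$ or has already been raised. By balance, $v\in Y$ and no $e_j$ with $j\ge i$ raises it. Thus $v\notin U(e_i)$, and $v\notin Z(e_i)$ because $v\in M_k$. We can therefore pass from $M_{i-1}$ to $M_i$ by resetting $M_{i-1}\cap(Z(e_i)\cup U(e_i))$ and firing $e_i$. The stable members of $M_k$ likewise belong to $Y$, so resets lead from $M_k$ to $Y$. □

### 5.3. The Class T3

Here every raiser has at most one test. We show that the tests for one and the tests for zero can be scheduled independently. Fix $X$ and $Y$, and consider three properties of a sequence of raisers:

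- (α) Every test $v{=}1$ with $v\notin X$ is preceded by a raise of $v$.
- (β) Every test $v{=}0$ with $v\in Y$ is followed by a raise of $v$.
- (γ) Between a test $v{=}0$ and any later test $v{=}1$, there is a raise of $v$.

**Lemma 9.** *In T3, we have $X\to^*Y$ if and only if some balanced set $F$ of raisers, with $Y\subseteq X\cup U(F)$, has an enumeration satisfying (α) and an enumeration satisfying (β). Consequently, reachability is MSO-definable.*

*Proof:* The last claim follows from Lemma 5. For (α), use the condition $O(e)\subseteq X\cup U(P)$. For (β), enumerate backwards and use $Z(e)\cap Y\subseteq U(P)$.

"⇒" Let $F$ consist of the raisers fired in a run. Ordering them by their first firings gives (α), and ordering them by their last firings gives (β).

"⇐" Call a sequence *consistent* if it satisfies (α), (β) and (γ). A consistent enumeration of $F$ is a plan. Indeed, consider a test $v{=}1$, or the end of the sequence if $v\in Y$. The last earlier term that raises $v$ or tests it for zero must raise it. If there is no such term, then $v\in X$.

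The following ways of inserting a raiser $e$ into a sequence create no new violation of the three properties:

- if $e$ has no test, anywhere;
- if $e$ tests $v{=}1$ and $v\in X$, at the front;
- if $e$ tests $v{=}0$ and $v\notin Y$, at the end;
- if $e$ tests a component raised by a term $e'$, immediately after $e'$ for a test for one, and immediately before $e'$ for a test for zero.

Let σ be a longest consistent sequence of distinct members of $F$. Suppose that the set $F'$ of remaining members is nonempty. No insertion applies to any $e\in F'$. So $e$ tests a component $v$ that σ does not raise, with $v\notin X$ if the test is for one, and $v\in Y$ if it is for zero.

Choose a raiser $\pi(e)\in F$ of $v$. For a test for one, take it before $e$ in the (α)-enumeration. For a test for zero, take it after $e$ in the (β)-enumeration. Then π maps $F'$ into itself, so it has a cycle. This cycle includes tests of both kinds, since otherwise it would move strictly in one direction along one enumeration.

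Write the cycle as $f_1,\dots,f_r$, with $\pi(f_{i+1})=f_i$ and $\pi(f_1)=f_r$, so that $f_1$ tests for zero and $f_2$ tests for one. Append $f_1$ to σ. The only violation is that of (β) by $f_1$. Insert $f_2,\dots,f_r$ in turn, each next to its predecessor in this list, by the fourth rule. Since $f_2$ is placed after $f_1$, so are all the others. Finally, $f_r$ raises the component tested by $f_1$, which repairs the violation. This contradicts the maximality of σ.

Thus σ enumerates $F$, and Lemma 8 applies. □

### 5.4. The Class T4

Call $[v↑,\ u{=}1]$ a *copy* from $u$ to $v$. The other raisers have no tests for one, and we call them *sources*. Let $G$ be the directed graph on the components whose edges are the copies from volatile components. The *class* $K(v)$ is the strongly connected part of $G$ that contains $v$. A stable component forms a class by itself.

A value 1 can circulate inside a class indefinitely, evading every source that does not test the whole class for zero. This suggests replacing $Z(f)$ by
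$$Z'(f)=\{v\mid K(v)\subseteq Z(f)\}.$$

**Definition 5.** A *certificate* for $(X,W)$ consists of a set $F$ of sources and edges of $G$, a partial map ρ from components to $F$ with $v\in U(\rho(v))$, and a label *early* or *late* on each pair $(f,v)$ with $f\in F$ and $v\in Z'(f)$. We require:

- (a) $F$ is balanced for $(X,W)$.
- (b) $W\cup O(F)\subseteq X\cup\operatorname{dom}\rho$.
- (c) If $(f,v)$ is early, then $v\in\operatorname{dom}\rho$. If it is late, then $v\notin W$.
- (d) $F$ has a linear order in which $\rho(v)$, when defined, precedes all copies from $v$; $f$ precedes $\rho(v)$ when $(f,v)$ is early; and $f$ follows all copies from $v$ when $(f,v)$ is late.

The existence of a certificate is expressible in MSO, because classes are definable and (d) says that a definable relation is acyclic.

**Lemma 10.** *In T4, we have $X\to^*Y$ if and only if there is a marking $W$ such that $(X,W)$ has a certificate and $W\to^*Y$ by copies and resets alone. Consequently, reachability is MSO-definable.*

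*Proof:* The last claim follows from Lemma 7, since copies and resets lie in T2.

"⇐" Order $F$ as in (d). Each needed component $v$ is raised by $\rho(v)$ or, if $\rho(v)$ is undefined, belongs to $X$. A source with $v\in Z'(f)$ comes either before $\rho(v)$, or after all copies from $v$, and in the latter case $v\notin W$. So the sequence satisfies Definition 4 for $(X,W)$ with $Z'$ in place of $Z$.

Before and after each source, insert copies that fill every class meeting the current set $M_i$. They raise only volatile components, so balance is preserved. If $v\notin Z'(f)$ is present before $f$, some member of $K(v)$ survives the removal of $Z(f)$, and $v$ is restored afterwards. We obtain a plan, so $X\to^*W$ by Lemma 8.

"⇒" *Step 1: postponing the copies from stable components.* Replay a run $X_0,\dots,X_k$ from $X$ to $Y$. Skip every copy from a component that is stable or currently 0, and every reset of a component that is currently 0. The new markings satisfy $X'_i\subseteq X_i$. All retained steps are enabled, because sources need only zeros. Put $W=X'_k$.

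Let $L$ consist of the components that are volatile or belong to $Y$. Every $X_i$ is included in $L$. We claim that every $v\in X_i\setminus X'_i$ is reached by a path of copies inside $L$ from a stable member of $W$. Indeed, $v$ can enter this difference only through a skipped copy from some $u\in X_{i-1}$. Either $u$ is a stable member of $X'_{i-1}$, hence of $W$, or $u\in X_{i-1}\setminus X'_{i-1}$ and induction applies.

Starting from $W$, we raise $Y\setminus W$ along these paths and then reset the components outside $Y$. This reaches $Y$.

*Step 2: building a certificate.* Now let $X_0,\dots,X_k$ denote the replayed run from $X$ to $W$. All its copies are edges of $G$. The *date* of a source is the index of its last firing. For each class $K$ that meets some $X_i$, let $[s_K,t_K]$ be the last maximal interval of indices $i$ with $K\cap X_i\ne\emptyset$. We define an entry $r_K\in K$ and a date $\tau_K\ge s_K$, following a topological order of the classes.

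- If $s_K=0$, choose $r_K\in X\cap K$, leave $\rho(r_K)$ undefined and put $\tau_K=0$.
- If step $s_K$ fires a source $f$, choose $r_K\in U(f)\cap K$. Put $\rho(r_K)=f$, and let $\tau_K$ be the date of $f$.
- Otherwise, step $s_K$ is a copy into some $r_K\in K$ from an earlier class $K'$. Let $\rho(r_K)$ be this copy and put $\tau_K=\max(s_K,\tau_{K'})$. The origin of the copy is still 1 after that step, so $s_K\le t_{K'}$.

For the other $v\in K$, let $\rho(v)$ be the edge entering $v$ in a spanning out-tree of $K$ rooted at $r_K$. Give a copy $\rho(v)$ the date $\tau_{K(v)}$. Let $F$ consist of the sources of the run and the copies in the range of ρ. These copies form a forest, and

$$\text{every copy in $F$ from a member of $K$ has its date in }[\tau_K,\ \max(t_K,\tau_K)].\tag{1}$$

Order $F$ by dates. Within a date, put the source first, if there is one, and then the copies, parents before children. By (1), $\rho(v)$ precedes all copies from $v$.

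A stable component is raised at most once in the run, and by the same interaction in $F$. This gives (a). Condition (b) holds by construction. It remains to label a pair $(f,v)$. Let $j$ be the date of $f$ and let $K=K(v)$. Since $K\subseteq Z(f)$, we have $K\cap X_j=\emptyset$.

- If $K$ meets no $X_i$, label the pair late. Then $v\notin W$, and $F$ has no copy from $v$.
- If $j\le\tau_K$, label it early. Here $\tau_K>0$, so $\rho(v)$ is defined and has date $\tau_K$. It differs from $f$, which tests $v$, and so it comes after $f$.
- If $j>\tau_K$, label it late. Since $j>s_K$ and $K\cap X_j=\emptyset$, we have $j>t_K$. Hence $v\notin W$, and by (1) all copies from $v$ precede $f$.

This proves (c) and (d). □

### 5.5. Proofs of Theorems 1 and 2

*Proof of Theorem 1:* (1) ⇒ (2) follows from Lemmas 2 and 3, and (2) ⇒ (3) is Lemma 1.

(3) ⇒ (4) follows from Lemmas 6, 7, 9 and 10. A symmetry only swaps or complements the arguments of the formula.

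(4) ⇒ (5): By Fact 1, the markings reachable from the initial one are WSκS-definable. On a positive input, this formula is a safety proof.

(5) ⇒ (1): Search in parallel for a safety proof and for an instance with a run to an error marking. Exactly one search terminates. □

*Proof of Theorem 2:* Under the stated conditions, undecidability follows from Lemmas 2 and 4.

If Γ contains neither W1 nor W2, then it contains no obstruction, since the others involve tests. Decidability follows from Theorem 1.

If all gains are positive, or all are negative, every run is finite and every instance reaches a deadlock. The question is then whether an instance exists, which is decidable by Fact 1. □

For tame Γ no search is needed. Condition (4) and Fact 1 reduce safety to one WSκS satisfiability check.

**Example 2** (contd. from §1.1). Some deadlock-free specification over the token-ring signature has no WSκS proof of deadlock freedom, whether built from traps, mutexes or any other inductive invariant. Otherwise the parallel search would decide *Deadlock*({↓↑}). ■

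## 6. Related Work

The model, the deadlock problem and the encoding of architectures in WSκS come from [1]. The closest later work is by Bozga, Iosif, Sangnier and Villani [5], on networks generated by hyperedge-replacement grammars. They prove undecidability for unrestricted process types, and decide coverability for pebble-passing systems, which move tokens as the station does. Theorem 2 shows that this positive result does not extend to deadlocks.

Other decidability results allow only one token [6], or bound the depth or the number of communication phases in tree topologies [7]. The tame classes restrict only the interaction types. We know of no earlier classification of two-state signatures for safety or deadlock over recursive architectures.

Theorem 1 follows the pattern of Schaefer's dichotomy [8]. Classifications by the form of local Boolean rules exist for planning [9] and for fixed points of Boolean dynamical systems [10]. They concern the complexity of single instances, where decidability is not at issue.

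Several ideas in the proofs have precedents.

- Checking a counter machine by repeated comparisons of two lengths goes back to Hartmanis and Hopcroft [11]. Wanke and Wiegers [12] showed that a numerical graph property, bandwidth, is undecidable over linear graph languages.
- Counting changes of value along a chain, as for W3, is familiar from planning [13]. The sorted markings of Lemma 4 are the invariant of scheduling by edge reversal [14].
- T1 describes freezing dynamics, studied on bounded treewidth in [15], and Lemma 6 is routine.
- Apart from balance, our plans are STRIPS plans with positive preconditions [9]. Lemma 9 resembles the reachability criteria for communication-free nets [16] and continuous nets [17]. The latter also uses separate forward and backward orders.

## 7. Conclusions and Future Work

For one two-state component type with one transition per port, the decidability of parametric safety can be read off the shapes of the interaction types. Whenever safety is decidable, reachability is MSO-definable and WSκS invariants are complete. Without self-loops, the deadlock problem has a similar classification, and plain token transfer lies on its undecidable side.

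We have not classified the deadlock problem for signatures that have tests and are not tame. The goal markings used for W3 and W4, for instance, are not deadlocks. Nor do our lower bounds address the coverability of a fixed tuple of states. Other open questions are the exact complexity of the tame cases, and whether decidability still coincides with MSO-definability when ports label several transitions or components have more states.
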